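# Quasi-KL inference beyond PCA: a barrier and a matching algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The Quasi-KL (QKL) divergence extends variational inference to approximations supported on a subspace, such as those induced by Gaussian dropout. For a Gaussian target, the best rank $K$ Gaussian approximation is given by Principal Component Analysis (PCA). We determine how much of this tractability survives for strongly log-concave targets on $\mathbb R^D$ with condition number $\kappa$, where full rank variational inference is a convex problem. The smallest excess QKL that polynomially many queries can guarantee is, to first order,

$$K\log\frac{\sqrt{\kappa D}+\sqrt K}{\sqrt D+\sqrt{\kappa K}}.$$

For fixed $\kappa$ and $K/D$, improving on this by any constant fraction takes exponentially many queries, even with access to exact samples from the target. The value is attained in polynomial time by rounding the solution of a convex surrogate problem, whereas PCA of the exact covariance can be asymptotically twice as bad. The barrier extends to low rank approximations with small added noise, and a version of it holds for Gaussian dropout.

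## 1. Introduction

Hron et al. (2018) introduced QKL as an objective for dropout-type approximations, which are singular with respect to (w.r.t.) the posterior. Their Proposition 6 solves the resulting optimisation problem when the target is Gaussian and the approximation is a Gaussian of rank $K$, and the solution is PCA. They caution that gradient methods may get stuck on this objective, and suggest that QKL could nonetheless lead to a general class of cheap inference algorithms.

The natural next class of targets consists of smooth, strongly log-concave densities. It includes, for example, Bayesian logistic regression with a Gaussian prior. Both sampling and full rank Gaussian variational inference (VI) are tractable on this class, so it isolates the difficulty caused by singularity of the approximation.

Our main contribution is to determine this difficulty, including the leading constant. Define

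$$\rho(\kappa,b):=\frac{\sqrt\kappa+\sqrt b}{1+\sqrt{\kappa b}},\qquad \rho:=\rho(\kappa,K/D).\tag{1}$$

For fixed $\kappa>1$, $K/D\in(0,1)$ and $\varepsilon>0$, and for large $D$:

(a) coming within $K(\log\rho-\varepsilon)$ of the optimal QKL requires $e^{\Omega(D)}$ queries;

(b) coming within $K(\log\rho+\varepsilon)$ is possible in polynomial time.

Section 3 establishes (a) using targets that look like an isotropic Gaussian but are wider along a hidden subspace. Section 4 establishes (b), and shows that the same formula holds uniformly over all ranks and all polynomially bounded $\kappa$. Section 5 draws consequences for PCA, for the convolutional approach to singularity, and for dropout.

The closest earlier results come from convex geometry. Brieden et al. (2001) showed that the best polynomial time approximation factor for the diameter of a convex body given by an oracle has order $\sqrt{D/\log D}$. This is the analogue of our problem with $K=1$ and $\kappa=\infty$, and we borrow their idea of hiding a spike in a ball. Brieden et al. (2000) bound the accuracy of deterministic oracle algorithms for the largest inscribed simplex. Nikolov (2015) approximates the largest simplex in an explicit point set by relaxation and rounding, and his spectral function reappears in Section 4.1.

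Within VI, convexity of the full rank problem is due to Challis & Barber (2013), and convergence guarantees were given by Lambert et al. (2022) and Domke et al. (2023). The lower bounds of Park et al. (2026) for that problem concern its polynomial dependence on $\kappa$. Bhatia et al. (2022) analyse diagonal plus low rank precision matrices through the power method. We know of no earlier query lower bound for QKL, and no earlier approximation algorithm for it beyond Gaussian targets.

## 2. Background

Throughout, $1\le K<D$ and $\kappa>1$. We write $|\cdot|$ and $\|\cdot\|$ for the Euclidean and Frobenius norms, $\Pi_S$ for orthogonal projection onto $S$, and $g$ for a standard Gaussian vector of the appropriate dimension. The letter $C$ denotes universal constants.

The target $\mathrm P$ has density $p\propto e^{-V}$. We say $V\in\mathcal V_\kappa$ if $V-\frac12|x|^2$ is convex with $(\kappa-1)$-Lipschitz gradient, $V(0)=0$ and $\nabla V(0)=0$. For twice differentiable $V$, the first condition reads $I\preceq\nabla^2V\preceq\kappa I$. The others normalise the mode, which is easy to locate.

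If $\mathrm Q$ has density $q$ w.r.t. Lebesgue measure on a $K$-dimensional affine subspace $T$, then (Hron et al., 2018, Equation 9)

$$\mathrm{QKL}(\mathrm Q\|\mathrm P):=\mathbb E_{\mathrm Q}\log\frac qp=\mathrm{KL}(\mathrm Q\|\mathrm P_T)-\log\int_Tp\ \ge\ -\log\int_Tp,\tag{2}$$

where $\mathrm P_T$ is the normalised restriction of $p$ to $T$. Let $\mathcal G_K$ be the family of distributions $\mathcal N(m,AA^{\mathrm T})$ with $A\in\mathbb R^{D\times K}$ of rank $K$. On $\mathcal G_K$, QKL equals, up to an additive constant,

$$J(m,A):=F(m,A)-\tfrac12\log\det(A^{\mathrm T}A),\qquad F(m,A):=\mathbb E\,V(m+Ag).$$

We also use $F$ with square matrices, and write $J^*:=\min J$. The *regret* of $\mathrm Q$ is

$$\mathrm{QKL}(\mathrm Q\|\mathrm P)-\min_{\mathrm Q'\in\mathcal G_K}\mathrm{QKL}(\mathrm Q'\|\mathrm P).$$

Algorithms know $D$, $K$ and $\kappa$. A *first order query* at $x$ returns $V(x)$ and $\nabla V(x)$, and a *sample query* returns an independent draw from $\mathrm P$. Running times refer to real arithmetic with Gaussian sampling and eigendecomposition as primitives.

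Two elementary bounds provide a scale for the results. Since $\frac12|x|^2\le V\le\frac\kappa2|x|^2$, we have $J^*\ge K/2$. The *oblivious* choice $\mathcal N(0,\kappa^{-1}\Pi_T)$, for any $K$-dimensional linear $T$, therefore has regret at most $\frac K2\log\kappa$. Also, Equation (1) gives

$$\frac{1}{\kappa^{-1/2}+\sqrt{K/D}}\le\rho\le\min\big(\sqrt\kappa,\sqrt{D/K}\big).\tag{3}$$

## 3. Targets that hide their best subspace

If $S$ is a random $K$-dimensional subspace and $x\ne0$ is fixed, then $\beta(x):=|\Pi_Sx|^2/|x|^2$ concentrates near $K/D$. We therefore construct a potential that is exactly quadratic on the cone $\{\beta\le b\}$, with $b$ slightly above $K/D$, and flatter on $S$:

$$V_S(x):=\tfrac12|x|^2+(\kappa-1)\max_y\Big\{\langle x,y\rangle-\tfrac12|y|^2-\tfrac{\sqrt{\kappa b}}2\max\big(|y|^2,\ |\Pi_Sy|^2/b\big)\Big\}.\tag{4}$$

Enforcing smoothness by conjugation is a standard device in convex interpolation (Taylor et al., 2017).

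**Proposition 1.** *Let $0<b<1$, $h:=\sqrt\kappa\,\rho(\kappa,b)$, $t:=\sqrt\kappa/\rho(\kappa,b)$, and $V_0(x):=\frac h2|x|^2$. Then $V_S$ belongs to $\mathcal V_\kappa$, is even and 2-homogeneous, and:*

1. *$V_S\le V_0$, and their values and gradients agree wherever $\beta\le b$;*
2. *$V_S(x)=\frac t2|x|^2$ on $S$;*
3. *$V_S\ge\big(\sqrt{b\beta}+\sqrt{(1-b)(1-\beta)}\big)^2V_0$ wherever $\beta\ge b$.*

Proofs are deferred to the appendix. By the first two items, finding $S$ is worth $\frac K2\log(h/t)=K\log\rho(\kappa,b)$. The third ensures that the region where $V_S\neq V_0$ carries negligible mass, so that samples do not reveal $S$ either.

**Theorem 2.** *Let $0<\varepsilon<\rho-1$. Consider a randomised algorithm that makes at most $N$ first order or sample queries, and returns any distribution with a density on a $K$-dimensional affine subspace. For some $V\in\mathcal V_\kappa$, its regret is at least*

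$$K\log\frac{\rho}{1+\varepsilon}-\frac1D$$

*with probability at least $1-(2N+D)D^2\exp\big(-\varepsilon^2D/(2\rho^2)\big)$.*

By Equation (3), $D/\rho^2\ge\max(K,D/\kappa)$. The algorithm may use unlimited computation, and its output need not be Gaussian.

## 4. Attaining the threshold

The construction above turns out to be the worst case. Define

$$\Delta:=\log\Big(1+\big(\log^2(2\kappa D)/K\big)^{1/3}\Big).$$

**Theorem 3.** *There is a randomised algorithm using $\mathrm{poly}(D,\kappa)$ time and first order queries which, for every $V\in\mathcal V_\kappa$, returns with probability at least $2/3$ a member of $\mathcal G_K$ with regret at most $K\log\rho+CK\Delta$.*

The algorithm computes a full rank Gaussian and then rounds it to rank $K$. We describe the rounding first, because it determines which Gaussian to look for.

### 4.1. Rounding a full rank Gaussian

Take a Gaussian with variance $\lambda^2/r$ on a random $rn$-dimensional subspace of $\mathbb R^n$. Averaged over the subspace, it resembles $\mathcal N(0,\lambda^2I_n)$. This suggests assigning a *fractional rank* $r_i$ to each eigendirection. For $X\succ0$ with eigenvalues $\lambda_i$, let

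$$\Gamma(X):=\max\Big\{\tfrac12\sum_ir_i\log\frac{\lambda_i^2}{r_i}\ :\ r\in[0,1]^D,\ \sum_ir_i=K\Big\}.\tag{5}$$

This is half the spectral function of Nikolov (2015), evaluated at $X^2$.

**Proposition 4.** *Given $0\prec X\preceq2I$, one can sample in polynomial time, without queries, a rank $K$ matrix $A\in\mathbb R^{D\times K}$ with $\|A\|\le2D$ such that for all $m$ and all $V\in\mathcal V_\kappa$,*

$$\mathbb E\,J(m,A)\le F(m,X)-\Gamma(X)+CK\Delta.$$

### 4.2. A path of convex surrogates

The function $F-\Gamma$ is not convex in general. We instead modify the entropy term $\sum_i\log\lambda_i$ of full rank VI. Below a level $\sigma\in[\kappa^{-1/2},1]$, we continue the logarithm by a parabola whose curvature the strong convexity of $V$ can absorb:

$$\psi_\sigma'(\lambda):=\begin{cases}\lambda+\sigma^{-1}-\sigma&\lambda\le\sigma,\\ \lambda^{-1}&\lambda\ge\sigma,\end{cases}\qquad\Phi_\sigma(m,X):=F(m,X)-\mathrm{Tr}\,\psi_\sigma(X).$$

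Here $X$ ranges over symmetric matrices, and the constant of integration is irrelevant.

**Proposition 5.** *Let $V\in\mathcal V_\kappa$ be $(1+\gamma)$-strongly convex, with $\gamma>0$. Then $\Phi_\sigma$ is $\gamma$-strongly convex. Its minimiser $(m_\sigma,X_\sigma)$ is $(2\kappa\sqrt D/\gamma)$-Lipschitz in $\sigma$, with $|m_\sigma|\le\kappa\sqrt D$ and $0\preceq X_\sigma\preceq I$. For some $\sigma$, we have $X_\sigma\succ0$ and*

$$F(m_\sigma,X_\sigma)-\Gamma(X_\sigma)\le J^*+K\log\rho.\tag{6}$$

As $\sigma$ increases, the minimiser moves from the full rank VI solution to a point mass at the mode. Equation (6), which has no error term, holds at the point of this path where suitable fractional ranks sum to $K$. The assumption $\gamma>0$ can be arranged by rescaling.

Together with the oblivious choice, Theorems 2 and 3 cover all ranks.

**Corollary 6.** *Fix $c_0>0$, and fix $c_1$ sufficiently large in terms of $c_0$. Let $R^*$ be the infimum of the regrets that can be guaranteed on $\mathcal V_\kappa$, with probability $2/3$, using $D^{c_1}$ queries. As $D\to\infty$, uniformly over $1\le K<D$ and $1<\kappa\le D^{c_0}$,*

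$$R^*/K=\log\rho+o(1+\log\rho).$$

When $\kappa K\ll D$, the threshold is about $\frac K2\log\kappa$, which is achieved without looking at the target. When $\kappa K\gg D$, it saturates at $\frac K2\log(D/K)$.

## 5. Implications for PCA and dropout

One might hope to extend Proposition 6 of Hron et al. (2018) by applying PCA to the covariance of a non-Gaussian target. This can miss the threshold by a factor approaching two.

**Proposition 7.** *Let $D$ be even, $D\ge40K$, $K\ge4\log(D/K)$, and $\kappa=(D/K)^2$. For some $V\in\mathcal V_\kappa$, every distribution with a density on a span of $K$ leading eigenvectors of $\mathrm{Cov}(\mathrm P)$ has regret at least $K\log\frac D{14K}$.*

Here the oblivious choice guarantees $K\log(D/K)$, while the threshold is at most $\frac K2\log(D/K)$.

The convolutional approach avoids singularity by adding a small amount of noise and using ordinary KL. For Gaussian approximations, this gives the probabilistic PCA family (Tipping & Bishop, 1999) with fixed noise level. The threshold persists.

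**Proposition 8.** *Let $0<\tau\le1/\kappa$. Theorems 2 and 3 hold, with an additional error of $\kappa D\tau/2$, for outputs in the family $\{\mathcal N(m,AA^{\mathrm T}+\tau I):A\in\mathbb R^{D\times K}\}$ and regret measured by KL within that family.*

Finally, Gaussian dropout with shared noise (Kingma et al., 2015) splits the weights into $K$ rows in $\mathbb R^n$, so that $D=Kn$. Row $i$ is $s_i\theta_i$, with independent $s_i\sim\mathcal N(1,\nu)$. We fix $\nu>0$, optimise over non-zero $\theta_i$, and measure regret within this family.

**Proposition 9.** *For Gaussian dropout, regret $\frac K2\log\kappa$ is achievable without queries. For $1/n<b<1$, any algorithm making at most $N$ first order queries has, for some $V\in\mathcal V_\kappa$, regret at least $K\log\rho(\kappa,b)-1$ with probability at least $1-(N+2K)Ke^{-(\sqrt{nb}-1)^2/2}$.*

Note that $\rho(\kappa,b)\to\sqrt\kappa$ as $b\to0$. For fixed $\kappa$ and $\log K=o(n)$, improving on the query-free guarantee by a constant per row thus takes $e^{\Omega(n)}$ queries.

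## 6. Conclusion

For Gaussian targets, QKL minimisation is an eigenvalue problem. For log-concave targets with condition number $\kappa$, efficient algorithms must give up $K\log\rho$ nats in the worst case, and to first order they need not give up more.

The lower bound is for black-box access, so particular models may be easier. The leading constant is identified when $\rho$ stays bounded away from one; otherwise the error terms may dominate. Theorem 3 competes with the best Gaussian of rank $K$, and we leave open whether the same guarantee is possible against the best distribution of any shape on a $K$-dimensional subspace.

# Appendix

## A. Proofs for Section 3

*Notation and standard facts.* Let $d(a\|b):=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$ and $B(a,b):=\sqrt{ab}+\sqrt{(1-a)(1-b)}$. Jensen's inequality and $-\log B\ge1-B$ give

$$d(a\|b)\ge-2\log B(a,b)\ge(\sqrt a-\sqrt b)^2.\tag{7}$$

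Let $\beta$ be the squared length of the projection of a fixed unit vector onto a uniformly random $k$-dimensional subspace of $\mathbb R^n$. By Dasgupta & Gupta (2003, Lemma 2.2),

$$\mathbb P(\beta\ge b)\le\exp\big(-\tfrac n2d(k/n\|b)\big),\qquad0<k/n<b<1.\tag{8}$$

*Proof of Proposition 1.* The maximum in Equation (4) is the conjugate of a 1-strongly convex, even, 2-homogeneous function. It is therefore convex, even and 2-homogeneous, with 1-Lipschitz gradient. Hence $V_S\in\mathcal V_\kappa$. Write $z:=\sqrt{\kappa b}$.

Replacing the inner maximum by $|y|^2$ bounds the outer one above by $|x|^2/(2(1+z))$. If $\beta(x)\le b$, this bound is attained at $y=x/(1+z)$. Since $1+\frac{\kappa-1}{1+z}=h$, item 1 holds for values. The gradients agree because the differentiable function $V_0-V_S\ge0$ is minimised at these points.

If $x\in S$, replacing $y$ by $\Pi_Sy$ does not decrease the maximand. The maximum is thus $|x|^2/(2(1+z/b))$. Since $1+\frac{\kappa-1}{1+z/b}=t$, item 2 follows.

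For item 3, take $|x|=1$ and write $x=\sqrt\beta\,e+\sqrt{1-\beta}\,e'$ with unit vectors $e\in S$ and $e'\in S^\perp$. The point $y:=B(b,\beta)(\sqrt b\,e+\sqrt{1-b}\,e')$ satisfies $\beta(y)=b$. By convexity and item 1,

$$V_S(x)\ge h\langle x,y\rangle-\tfrac h2|y|^2=\tfrac h2B(b,\beta)^2.\qquad\square$$

*Proof of Theorem 2.* Put $\alpha:=K/D$ and $\sqrt b:=\sqrt\alpha+\varepsilon/\rho$. By Equation (3), $\sqrt\kappa/\rho\le1+\sqrt{\kappa\alpha}$, so $1+\sqrt{\kappa b}\le(1+\varepsilon)(1+\sqrt{\kappa\alpha})$. Hence $\rho(\kappa,b)\ge\rho/(1+\varepsilon)>1$, which also implies $b<1$. Draw $S$ uniformly, and set

$$\delta:=D^2e^{-\frac D2d(\alpha\|b)}\le D^2e^{-\varepsilon^2D/(2\rho^2)}.$$

We first bound the mass that $V_S$ adds. For a fixed unit vector $\theta$, let $\chi(\theta):=V_0(\theta)/V_S(\theta)\ge1$. By Proposition 1, $\chi=1$ if $\beta\le b$, and $\chi\le B(b,\beta)^{-2}\le1/b\le D$ otherwise. For $\alpha\le b\le\beta$,

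$$d(\alpha\|\beta)-d(\alpha\|b)-d(b\|\beta)=(b-\alpha)\log\frac{\beta(1-b)}{b(1-\beta)}\ge0.$$

With Equation (7), this gives $\log\chi\le d(\alpha\|\beta)-d(\alpha\|b)$ on $\{\beta\ge b\}$. As $d(\alpha\|\cdot)$ increases on $[\alpha,1)$, Equation (8) yields

$$\mathbb P\big(\beta\ge b,\ \chi^{D/2}\ge y\big)\le e^{-\frac D2d(\alpha\|b)}/y,\qquad y\ge1.$$

Integrating this tail bound,

$$\mathbb P(\beta\ge b)\le\mathbb E\big[\chi^{D/2}\mathbb I_{\beta\ge b}\big]\le\big(1+\tfrac D2\log D\big)e^{-\frac D2d(\alpha\|b)}\le\delta.\tag{9}$$

For a fixed linear subspace $T$ of dimension $j$, polar coordinates show that

$$W_T:=\int_Te^{-V_S}\Big/\int_Te^{-V_0}$$

is the average of $\chi^{j/2}$ over the unit sphere of $T$. Thus $W_T\ge1$ and $\mathbb E\,W_T\le1+\delta$. For $T=\mathbb R^D$, the ratio does not depend on $S$, so it is at most $1+\delta$. The target density under $V_S$ is then at least $1/(1+\delta)$ times that under $V_0$, and their total variation distance is at most $\delta$.

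Now run the algorithm on $V_0$, independently of $S$. Let $T$ be the linear subspace parallel to the support of its output. Run it also on $V_S$, with the same seed and maximally coupled samples. Outside an event of probability $(2N+D)\delta$, all of the following hold:

- the first $N$ samples agree;
- every non-zero first order query of the first run has $\beta<b$, by Equation (9);
- $W_T\le1+1/D$, by Markov's inequality applied to $W_T-1$.

In this case the two runs coincide. Marginals of log-concave functions are log-concave (Prékopa, 1973), so the even function $x\mapsto\int_{x+T}e^{-V_S}$ is largest at zero. With $Z:=\int e^{-V_S}$, Equation (2) shows that the output has QKL at least

$$\log Z-\tfrac K2\log(2\pi/h)-1/D.$$

The distribution $\mathcal N(0,t^{-1}\Pi_S)\in\mathcal G_K$ has QKL equal to $\log Z-\frac K2\log(2\pi/t)$. The regret is thus at least $K\log\rho(\kappa,b)-1/D$. The probability bound holds on average over $S$, and hence for some $S$. $\square$

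## B. Proofs for Section 4

For positive semidefinite $\Sigma$ and $\Sigma'$, convexity and smoothness of $V$ give

$$0\le\mathbb E_{\mathcal N(m,\Sigma+\Sigma')}V-\mathbb E_{\mathcal N(m,\Sigma)}V\le\tfrac\kappa2\mathrm{Tr}\,\Sigma'.\tag{10}$$

Since $K\Delta\ge\log2$, additive constants can be absorbed into $CK\Delta$.

### B.1. Rounding

*Proof of Proposition 4.* Work in an eigenbasis of $X$. Choose $\vartheta>0$ so that the numbers $r_i:=\min(1,\lambda_i^2/\vartheta)$ sum to $K$. They satisfy the first order conditions of the concave problem (5), and so attain its maximum.

Fix $\eta\in(0,1]$. Let $I_0:=\{i:r_i=1\}$, and for $j\ge1$ let

$$I_j:=\{i:e^{-j\eta}\le r_i<e^{-(j-1)\eta}\},\qquad n_j:=|I_j|,\qquad\mu_j:=\sum_{i\in I_j}r_i.$$

Sums over $j$ will range over non-empty groups with $j\ge1$. We have

$$\Gamma(X)=\sum_{i\in I_0}\log\lambda_i+\tfrac12\sum_j\mu_j\log\vartheta.$$

Set

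$$u:=\log(2\kappa D^2),\qquad w:=1+\sqrt{2u},\qquad v_j:=\frac{\vartheta e^{-\eta}\mu_j}{(\sqrt{\mu_j}+w)^2}.$$

The fractional parts of the $\mu_j$ sum to an integer. Round up that many of the non-integer $\mu_j$, choosing those with the largest $v_j$, and round down the rest. The resulting integers satisfy $k_j\le\min(n_j,\mu_j+1)$, $\sum_jk_j=K-|I_0|$, and $\sum_jk_j\log v_j\ge\sum_j\mu_j\log v_j$.

Let $E_j$ be the span of the coordinates in $I_j$. Draw independent uniform subspaces $T_j\subseteq E_j$ of dimension $k_j$, and choose $A$ with

$$AA^{\mathrm T}=X^2\Pi_{E_0}+\sum_jv_j\Pi_{T_j}.$$

Since $v_j\le\vartheta\mu_j=\sum_{i\in I_j}\lambda_i^2$, both $\|A\|^2$ and $\sum_jn_jv_j$ are at most $D\|X\|^2\le4D^2$.

Consider first the expected potential. If $g_j$ is standard Gaussian on $E_j$, then $\Pi_{T_j}g_j$ is rotation invariant in $E_j$. Its squared length is $\beta_j|g_j|^2$, where $\beta_j$ is distributed as in Equation (8) and is independent of $g_j$. It therefore has the law of $\sqrt{\beta_j}\,g_j$. Averaged over $A$, the vector $m+Ag$ is thus a mixture of Gaussians with mean $m$ and covariances $X^2\Pi_{E_0}+\sum_jv_j\beta_j\Pi_{E_j}$.

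By Equations (7) and (8), with probability at least $1-e^{-u}$,

$$\sqrt{n_j\beta_j}\le\sqrt{k_j}+\sqrt{2u}\le\sqrt{\mu_j}+w.$$

This is trivially true when $k_j\in\{0,n_j\}$. On this event, $v_j\beta_j\le\vartheta e^{-\eta}\mu_j/n_j\le\vartheta e^{-j\eta}\le\lambda_i^2$ for all $i\in I_j$. The covariance is therefore dominated by $X^2$ plus the sum of $v_j\Pi_{E_j}$ over the groups where the event fails. By Equation (10),

$$\mathbb E\,F(m,A)\le F(m,X)+\tfrac\kappa2e^{-u}\sum_jn_jv_j\le F(m,X)+1.$$

For the entropy, the choice of the $k_j$ and Jensen's inequality give

$$\Gamma(X)-\tfrac12\log\det(A^{\mathrm T}A)\le\sum_j\mu_j\Big[\frac\eta2+\log\Big(1+\frac w{\sqrt{\mu_j}}\Big)\Big]\le K\Big[\frac\eta2+\log\Big(1+\frac wK\sum_j\sqrt{\mu_j}\Big)\Big].$$

Let $M:=\lceil2\eta^{-1}\log D\rceil$. Groups with $j\le M$ contribute at most $\sqrt{MK}$ to $\sum_j\sqrt{\mu_j}$. In the remaining groups $r_i<D^{-2}$, so together they contribute at most one. With $y:=\log^2(2\kappa D)/K$, the last bracket is at most $\eta/2+\log(1+C\sqrt{y/\eta})$. Taking $\eta=\min(1,y^{1/3})$ bounds it by $C\Delta$. $\square$

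### B.2. The surrogate

For $x\in(1,\kappa]$, define

$$\phi(x):=\frac{(\kappa-x)(x-1)}{2(\kappa-1)x},\qquad\ell(x):=\phi(x)+\tfrac12\log x,\qquad\zeta(x):=\frac{x-1}{\sqrt x}.$$

The proof uses Lemmas 10 and 11, which are proved in Section B.4.

*Proof of Proposition 5.* The map $(m,Y)\mapsto m+Yg$ is a linear isometry from $\mathbb R^D\times\mathbb R^{D\times D}$ into $L^2$. Hence $F$ is $(1+\gamma)$-strongly convex, and

$$F_0(m,Y):=F(m,Y)-\tfrac12|m|^2-\tfrac12\|Y\|^2$$

is convex with $(\kappa-1)$-Lipschitz gradient. The function $\psi_\sigma(\lambda)-\lambda^2/2$ is concave, and so is the associated trace function. Thus $\Phi_\sigma$ is $\gamma$-strongly convex. Since $|\psi'_\sigma-\psi'_{\sigma'}|\le2\kappa|\sigma-\sigma'|$, the gradients of $\Phi_\sigma$ and $\Phi_{\sigma'}$ differ by at most $2\kappa\sqrt D|\sigma-\sigma'|$. This gives the Lipschitz bound.

*Stationarity.* Write $(m,X)=(m_\sigma,X_\sigma)$. By Lemma 10, $\nabla_YF(m,X)=HX$ with $(1+\gamma)I\preceq H\preceq\kappa I$. Stationarity over symmetric matrices reads $HX+XH=2\psi'_\sigma(X)$. In an eigenbasis of $X$, put $h_i:=H_{ii}$ and $s_i:=\max(\lambda_i,\sigma)$. Then

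$$z_i:=(h_i-1)\lambda_i=s_i^{-1}-s_i,\qquad H_{ij}(\lambda_i+\lambda_j)=0\quad(i\ne j).\tag{11}$$

Comparing signs shows that $\lambda_i<1$. It then shows that $X=0$ if $\sigma=1$, and $X\succ0$ if $\sigma<1$. In the latter case $H$ is diagonal. Stationarity in $m$ gives $\mathbb E\nabla V(m+Xg)=0$, so $|m|\le|\nabla V(m)|\le\kappa\,\mathbb E|Xg|\le\kappa\sqrt D$.

*Choice of $\sigma$.* Define $r_i:=\lambda_i\psi_\sigma'(\lambda_i)=h_i\lambda_i^2\in[0,1]$, so that $r_i=1$ exactly when $\lambda_i\ge\sigma$. The sum $\sum_ir_i$ is continuous in $\sigma$ and vanishes at $\sigma=1$. At $\sigma=\kappa^{-1/2}$ it equals $D$, because $\lambda_i<\sigma$ would force $h_i>\sigma^{-2}=\kappa$ in Equation (11). We may therefore fix $\sigma<1$ with $\sum_ir_i=K$.

*The unknown optimum.* The sublevel sets of $J$ are compact, so it has a minimiser $(m_*,A_*)$. At this point $\nabla_mF=0$ and $\nabla_AF=A_*(A_*^{\mathrm T}A_*)^{-1}$. Let $a_k$ and $u_k$ be the singular values and left singular vectors of $A_*$, and put

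$$Y:=\sum_ka_ku_ku_k^{\mathrm T},\qquad Y^+:=\sum_ka_k^{-1}u_ku_k^{\mathrm T}.$$

We have $Y=A_*O$ with $OO^{\mathrm T}=I_K$. Since $Og$ is standard Gaussian and $\mathbb E[g\mid Og]=O^{\mathrm T}Og$,

$$J^*=F(m_*,Y)-\sum_k\log a_k,\qquad\nabla F(m_*,Y)=(0,Y^+).$$

Lemma 10 then implies $a_k\in[\kappa^{-1/2},1]$.

*Comparison.* A convex function $f$ with $L$-Lipschitz gradient satisfies (Nesterov, 2004, Theorem 2.1.5)

$$f(x)-f(y)\le\langle\nabla f(x),x-y\rangle-\tfrac1{2L}|\nabla f(x)-\nabla f(y)|^2.$$

Apply this to $F_0$ at $(m,X)$ and $(m_*,Y)$. Its gradients there are $(-m,Z)$ and $(-m_*,Y^+-Y)$, where $Z:=\mathrm{diag}(z_i)$. After adding back the quadratic, the terms involving the means total $-\frac\kappa{2(\kappa-1)}|m-m_*|^2\le0$. Dropping them,

$$F(m,X)-F(m_*,Y)\le\tfrac12\|X\|^2-\tfrac12\|Y\|^2+\langle Z,X-Y\rangle-\frac{\|Y^+-Y-Z\|^2}{2(\kappa-1)}.$$

Expanding the square gives

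$$F(m,X)-J^*\le\sum_i\Big[\frac{\lambda_i^2}2+z_i\lambda_i-\frac{z_i^2}{2(\kappa-1)}\Big]+\sum_k\omega(a_k,u_k^{\mathrm T}Zu_k),\tag{12}$$

where

$$\omega(a,z):=\log a-\frac{a^2}2-\frac{(a^{-1}-a)^2}{2(\kappa-1)}-\frac{\kappa a-a^{-1}}{\kappa-1}\,z.$$

Substituting $\lambda_i^2=r_i/h_i$ and $z_i=(h_i-1)\lambda_i$, the $i$th bracket in Equation (12) equals $r_i(\frac12+\phi(h_i))$.

Let $\Omega(z):=\max_{a\in[\kappa^{-1/2},1]}\omega(a,z)$. As a maximum of non-increasing affine functions, $\Omega$ is convex and non-increasing. Differentiation gives

$$\partial_a\omega=\frac{\kappa+a^{-2}}{\kappa-1}\,(a^{-1}-a-z),$$

so for $z=z_i$ the maximum is attained at $a=s_i$. With $t_i:=s_i^{-2}\in(1,\kappa]$, substitution yields

$$\Omega(z_i)=-\tfrac12\log t_i-\tfrac12+\phi(t_i)-2\phi(t_i)=-\tfrac12-\ell(t_i).$$

Put $\bar r_i:=\sum_k(u_k)_i^2\in[0,1]$, so that $\sum_i\bar r_i=K$. Then

$$\sum_k\omega(a_k,u_k^{\mathrm T}Zu_k)\le\sum_i\bar r_i\,\Omega(z_i)\le\sum_ir_i\,\Omega(z_i).$$

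The first step is Jensen's inequality. For the second, the numbers $\Omega(z_i)-\Omega(\sigma^{-1}-\sigma)$ are non-negative and vanish unless $r_i=1$. Their sum with weights $\bar r_i-r_i$ is thus at most zero, and these weights sum to zero.

Finally, $r$ is feasible in Equation (5), so $\Gamma(X)\ge-\frac12\sum_ir_i\log h_i$. Combining the estimates,

$$F(m,X)-\Gamma(X)-J^*\le\sum_ir_i\big(\ell(h_i)-\ell(t_i)\big).$$

Equation (11) says that $\zeta(t_i)=\sqrt{r_i}\,\zeta(h_i)$. By the two parts of Lemma 11, the right-hand side is at most

$$\sum_ir_i\log\rho(\kappa,r_i)\le K\log\rho(\kappa,K/D).\qquad\square$$

### B.3. The algorithm

*Proof of Theorem 3.* Let $\gamma:=1/D$. Replace $V(x)$ by $V(\sqrt{1+\gamma}\,x)$ and $\kappa$ by $(1+\gamma)\kappa$. Rescaling preserves regrets, increases $K\log\rho$ by at most $K\gamma/2\le1$, and changes $\Delta$ by at most a constant factor. Proposition 5 now applies. Below, "polynomial" means polynomial in $D$ and $\kappa$.

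On $\{|m|\le\kappa\sqrt D,\ 0\preceq X\preceq2I\}$, the function $F$ has a polynomial Lipschitz constant $L\ge1$. Put $\delta:=1/(2L\sqrt D)$. By Proposition 5, there is a grid of polynomially many values of $\sigma$ whose minimisers approximate every $(m_\sigma,X_\sigma)$ to within $\delta/2$.

For each grid value, minimise $\Phi_\sigma$ by projected stochastic gradient descent on $\{|m|\le\kappa\sqrt D,\ 0\preceq X\preceq I\}$. One query $v=\nabla V(m+Xg)$ provides the unbiased gradient estimate

$$\big(v,\ \tfrac12(vg^{\mathrm T}+gv^{\mathrm T})-\psi_\sigma'(X)\big),$$

whose second moment is bounded by a polynomial $G^2$. With step sizes $1/(\gamma n)$, the $n$th iterate has mean squared distance at most $4G^2/(\gamma^2n)$ from the minimiser (Rakhlin et al., 2012, Lemma 1). After polynomially many steps, with probability at least $0.9$, one of the outputs $(m,X)$ is within $\delta$ of the pair in Equation (6).

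For that output, $X':=X+\delta I$ satisfies $X_\sigma\preceq X'\preceq2I$. Since $\Gamma$ is non-decreasing in each eigenvalue, $\Gamma(X')\ge\Gamma(X_\sigma)$. Also $F(m,X')\le F(m_\sigma,X_\sigma)+1$. Rounding $X'$ by Proposition 4 thus gives a non-negative regret with mean at most $R:=K\log\rho+CK\Delta$. By Markov's inequality, this regret is at most $R+1$ with probability at least $1/(R+1)$.

Shift every output by $\delta I$ and round it $\lceil3(R+1)\rceil$ times. With conditional probability at least $0.9$, some candidate has regret at most $R+1$. For each candidate, $V(m+Ag)$ has polynomial variance. By Chebyshev's inequality, polynomially many queries estimate $J$ to within one for all candidates simultaneously, with probability at least $0.9$. The candidate with the smallest estimate has regret at most $R+3$ with probability at least $0.7$. $\square$

*Proof of Corollary 6.* For the lower bound, assume $c_1\ge1$ and take $\varepsilon:=\rho\sqrt{(2c_1+8)\log D/D}$. For large $D$, we claim

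$$R^*\ge K\log\frac\rho{1+\varepsilon}-\frac1D.$$

If $\varepsilon<\rho-1$, this follows from Theorem 2. Otherwise the right-hand side is negative, whereas Equation (2) shows that regrets on a Gaussian target are non-negative. If $\rho\le D^{1/4}$, then $\varepsilon=o(1)$. If $\rho>D^{1/4}$, then $\rho\le\sqrt D$ gives $\log(1+\varepsilon)=O(\log\log D)=o(\log\rho)$.

For the upper bound, there are three cases.

- If $K\ge\log^3D$, then $\Delta=o(1)$ and Theorem 3 suffices.
- If $K<\log^3D$ and $\kappa\le\sqrt D$, Equation (3) gives $\frac12\log\kappa\le\log\rho+o(1)$, so the oblivious choice suffices.
- Otherwise $\rho\ge D^{1/4}/2$ for large $D$. Then $\Delta=O(\log\log D)=o(\log\rho)$, and Theorem 3 again suffices. $\square$

### B.4. Auxiliary lemmas

**Lemma 10.** *If $V\in\mathcal V_\kappa$ is $(1+\gamma)$-strongly convex, with $\gamma\ge0$, then for every $(m,Y)$ there is a symmetric $H$ with $(1+\gamma)I\preceq H\preceq\kappa I$ and $\nabla_YF(m,Y)=HY$.*

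*Proof of Lemma 10.* We have $\nabla_YF=\mathbb E[\nabla V(m+Yg)g^{\mathrm T}]$. For smooth $V$, Gaussian integration by parts gives the claim with $H=\mathbb E\nabla^2V(m+Yg)$. In general, convolve $V$ with Gaussians of vanishing variance. The curvature bounds are preserved, the gradients converge uniformly, and a subsequence of the matrices $H$ converges. $\square$

**Lemma 11.** *(i) If $t,h\in(1,\kappa]$ and $r\in(0,1]$ satisfy $\zeta(t)=\sqrt r\,\zeta(h)$, then $\ell(h)-\ell(t)\le\log\rho(\kappa,r)$. (ii) The function $r\mapsto r\log\rho(\kappa,r)$ is concave on $[0,1]$.*

*Proof of Lemma 11.* (i) The function $\zeta$ is strictly increasing, so for $r=1$ both sides vanish. Fix $r<1$, and parametrise the admissible pairs $t<h$ by $v:=\log\zeta(h)\in(-\infty,\log\zeta(\kappa)]$. We have

$$\ell'(x)=\frac{(\kappa-x)(x+1)}{2(\kappa-1)x^2},\qquad(\log\zeta)'(x)=\frac{x+1}{2x(x-1)},$$

and the ratio of these is $2\phi(x)$. Hence

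$$\frac{\mathrm d}{\mathrm dv}\big(\ell(h)-\ell(t)\big)=2\big(\phi(h)-\phi(t)\big)=\frac{h-t}{\kappa-1}\Big(\frac\kappa{ht}-1\Big).$$

As $v$ grows, $ht$ increases from one to a value above $\kappa$. The maximum is therefore attained when $ht=\kappa$. There $\phi(h)=\phi(t)$, and writing $h=\sqrt\kappa\,y$ and $t=\sqrt\kappa/y$ gives $\ell(h)-\ell(t)=\log y$. The constraint becomes $\sqrt r=(\sqrt\kappa-y)/(\sqrt\kappa\,y-1)$, whose solution is $y=\rho(\kappa,r)$.

(ii) Let $f_a(r):=r\log(a+\sqrt r)$. The function in question is $f_{\sqrt\kappa}(r)-f_{1/\sqrt\kappa}(r)-\frac r2\log\kappa$. It is concave because

$$f_a''(r)=\frac{3a+2\sqrt r}{4\sqrt r\,(a+\sqrt r)^2}$$

is decreasing in $a>0$. $\square$

The extremal pair $(h,t)$ in part (i) is exactly the pair of curvatures in Proposition 1, with $b=r$.

## C. Proofs for Section 5

*Proof of Proposition 7.* Put $n:=D/2$, $M:=n/K\ge20$ and $s:=M\sqrt K/6$. Note that $\kappa-1\ge M^2$ and $K\ge2\log\kappa>14$. For $x,y\in\mathbb R^n$, let $V(x,y):=U_1(x)+U_2(y)$, where

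$$U_1(x):=\tfrac12|x|^2+\tfrac{\kappa-1}2\big(|x|-2\sqrt K\big)_+^2,\qquad U_2(y):=\tfrac12|y|^2+\max_{|u|\le s}\Big\{\langle u,y\rangle-\frac{|u|^2}{2(\kappa-1)}\Big\}.$$

The second term of each is convex with $(\kappa-1)$-Lipschitz gradient, so $V\in\mathcal V_\kappa$. The two blocks are independent and rotation invariant under $\mathrm P$.

Integration by parts gives $\mathbb E\langle x,\nabla U_1(x)\rangle=\mathbb E\langle y,\nabla U_2(y)\rangle=n$. The first identity implies $\mathbb E(|x|-2\sqrt K)_+^2\le n/(\kappa-1)\le K$, so $\mathbb E|x|^2\le9K$. The second implies $n\le\mathbb E|y|^2+s(\mathbb E|y|^2)^{1/2}$. Since $9K+3s\sqrt K<n$, we get $\mathbb E|y|^2>9K$. Every leading $K$-dimensional eigenspace $T$ therefore lies in the $y$ block.

On $T$ we have $V\ge s|y|-K/72$. Let $Z_s:=\int_Te^{-s|y|}$. The density $e^{-s|y|}/Z_s$ has entropy $\log Z_s+K$ and second moment $K(K+1)/s^2$. Comparing with the entropy of a Gaussian of the same second moment, and using $K+1\le eK$,

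$$\log Z_s\le\tfrac K2\log(2\pi K/s^2).$$

With $Z:=\int e^{-V}$, Equation (2) shows that every distribution on $T$ has QKL at least

$$\log Z-\tfrac K2\log(2\pi)+K\log(M/6)-K/72.$$

Now take a standard Gaussian on a $K$-dimensional subspace of the $x$ block. The bound $\mathbb P(|g|\ge\sqrt K+a)\le e^{-a^2/2}$ gives $\mathbb E(|g|-2\sqrt K)_+^2\le2e^{-K/2}\le2/\kappa$. Its QKL is thus at most $\log Z-\frac K2\log(2\pi)+1$. The difference is at least

$$K\log(M/6)-K/72-1\ge K\log(M/7).\qquad\square$$

*Proof of Proposition 8.* Every covariance in the family can be written as $BB^{\mathrm T}+\tau\Pi$. Here $B\in\mathbb R^{D\times K}$ has singular values at least $\sqrt\tau$, and $\Pi$ projects onto the orthogonal complement of its range. Every such $B$ occurs. By Equation (10), up to a constant common to the whole family, the KL divergence lies between $J(m,B)$ and $J(m,B)+\kappa D\tau/2$.

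As in the proof of Proposition 5, Lemma 10 shows that the minimiser of $J$ has singular values at least $\kappa^{-1/2}\ge\sqrt\tau$. The minimal KL thus lies between $J^*$ and $J^*+\kappa D\tau/2$. The lower bound follows by applying Theorem 2 to $\mathcal N(m,BB^{\mathrm T})$.

For the upper bound, take the output $(m,A)$ of Theorem 3. Up to the same constant, $\mathcal N(m,AA^{\mathrm T}+\tau I)$ has KL at most $J(m,A)+\kappa D\tau/2$. This follows from Equation (10) and $\det(A^{\mathrm T}A+\tau I)\ge\det(A^{\mathrm T}A)$. $\square$

*Proof of Proposition 9.* For the potential $\frac a2|x|^2$, the objective on this family is

$$J=\sum_i\Big[\tfrac a2(1+\nu)|\theta_i|^2-\tfrac12\log(\nu|\theta_i|^2)\Big].$$

Whatever the directions of the $\theta_i$, its minimum over their lengths is $J_a:=\frac K2\log\big(ea(1+1/\nu)\big)$. Since $\frac12|x|^2\le V\le\frac\kappa2|x|^2$, the minimiser for $a=\kappa$ has regret at most $J_\kappa-J_1=\frac K2\log\kappa$.

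For the lower bound, let $S$ be the sum of independent uniformly random lines, one in each row, and take $V_S$ and $V_0$ from Proposition 1. For fixed $x\ne0$, the ratio $\beta(x)$ is at most the largest of the corresponding ratios for its non-zero rows. By Equations (7) and (8),

$$\mathbb P(\beta(x)\ge b)\le\delta:=Ke^{-(\sqrt{nb}-1)^2/2}.$$

Run the algorithm on $V_0$, and let $\mathrm Q$ be its output. The run on $V_S$ coincides with this one except with probability $N\delta$. Since $\mathrm Q$ is independent of $S$, the non-negative quantity $\mathbb E_{\mathrm Q}(V_0-V_S)$ has mean at most $\delta\,\mathbb E_{\mathrm Q}V_0$ over $S$. Except with probability $2K\delta$, we therefore have $\mathbb E_{\mathrm Q}V_S\ge(1-\frac1{2K})\mathbb E_{\mathrm Q}V_0$.

In that case the objective of $\mathrm Q$ is at least $J_{h(1-1/(2K))}\ge J_h-1$. Aligning each $\theta_i$ with its hidden line achieves $J_t$. As $J_h-J_t=K\log\rho(\kappa,b)$, averaging over $S$ completes the proof. $\square$
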